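\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cY}{\mathcal Y}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title[A sharp shell threshold for orbit recovery]{A sharp shell threshold for second-moment orbit recovery over $\SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
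A 3-D signal with angular bandwidth $L$ and $R$ radial shells is observed under random rotations drawn from an unknown distribution $\rho$. Two moments are known to determine a generic signal from three shells if all Fourier coefficients of $\rho$ up to degree $L$ are invertible. We ask how many shells are needed when $\rho$ is fixed and $L$ grows, and we answer this asymptotically for every probability measure on $\SO(3)$. If $\rho$ is invariant under three or more right translations, no number of shells suffices. Otherwise the least sufficient number is $(4/N+o(1))L$, where $N\le\infty$ is the dimension of the span of the translates of $\rho$. In particular, a distribution of bandwidth one can determine signals of arbitrarily large bandwidth, with sample complexity quadratic in the noise variance. For band-limited distributions, linear frequency marching misses this threshold by an explicit factor. We also show that three shells suffice under explicit conditions much weaker than invertibility, which include generic in-plane uniform distributions.
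\end{abstract}

\maketitle

\section{Introduction}

We consider the estimation of a 3-D signal $x$ from observations
\begin{equation}\label{eq:model}
y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The rotations $g_i$ are unobserved independent draws from an unknown probability measure $\rho$ on $\SO(3)$, and $\varepsilon_i$ is white Gaussian noise of variance $\sigma^2$. The signal consists of $R$ real functions on concentric spherical shells, each of bandwidth $L$. At best one can find its orbit $\SO(3)\cdot x$. We are interested in when the first two moments of \eqref{eq:model} determine this orbit.

\head{Motivation: Smooth distributions and fine signals.}
Bendory, Edidin, Katz, Kreymer and Sharon \cite{BEKKS} study \eqref{eq:model} as a model for cryo-electron tomography and as a step towards cryo-electron microscopy (cryo-EM). They show that two moments determine a generic orbit when $R\ge3$ and the Fourier coefficients of $\rho$ are invertible in all degrees up to $L$. They also treat generic in-plane uniform distributions with $R\ge4$.

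In both results the distribution has content at every frequency of the signal. But the orientation preferences of a molecule do not become finer when we ask for a finer reconstruction, and moment methods commonly model them by a short harmonic series \cite{SKKLS,SSWZ}. This suggests fixing $\rho$ and letting $L$ grow. Which distributions then allow recovery, and how much radial resolution does each of them require?

\head{The method of moments and earlier work.}
At high noise, the sample complexity of orbit recovery is of order $\sigma^{2d}$, where $d$ is the number of moments needed to identify the orbit \cite{APS,BBKNPW}. For uniform rotations the second moment leaves an orthogonal matrix undetermined in each band \cite{BE}, and one uses the third moment \cite{BEKK,BBEKKS}.

The closest precedent for an analysis of all distributions is due to Abbe et al.\ \cite{ABLPSS}, for cyclic shifts. There, two moments suffice if the distribution is aperiodic or has period half the signal length, and fail for shorter periods. Generic distributions on dihedral groups are treated in \cite{BELS}, and algorithms over $\SO(2)$ in \cite{DBS}. For cryo-EM, Sharon et al.\ \cite{SKKLS} prove uniqueness for a known generic distribution of bandwidth at least $2L$ and signal matrices of full rank, and test other bandwidths numerically. Kileel et al.\ \cite{KMSX} prove generic uniqueness from two datasets, one of them uniform. We know of no earlier determination of the number of shells that a given distribution requires.

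\head{Contribution.}
The answer depends on two quantities. One is the group $\Gamma$ of right translations preserving $\rho$. The other is the dimension $N$ of the span of the translates of $\rho$. Let $R_*(\rho,L)$ be the least number of shells for which two moments determine a generic orbit. Theorem~\ref{thm:threshold} states that
\[
\lim_{L\to\infty}\frac{R_*(\rho,L)}{L}=\frac4N\quad\text{if }|\Gamma|\le2,
\qquad\qquad R_*(\rho,L)=\infty\quad\text{if }|\Gamma|\ge3,\ L\ge2 .
\]
No genericity or regularity of $\rho$ is assumed, and the limit is the same whether or not $\rho$ is known.

We follow the band-by-band scheme of \cite{BEKKS}, but both its base case and its induction step have to be replaced. The base case, Theorem~\ref{thm:fiber}, identifies the ambiguities of the two moments through the group algebra of $\Gamma$. It rests on an analogue for $\SO(3)$ of the periodicity theorem of Fine and Wilf \cite{FW}. In the induction step, the linear systems of frequency marching are underdetermined near the threshold, so we must also use the quadratic equations inside a band. Finally, Theorem~\ref{thm:three} extends both recovery theorems of \cite{BEKKS}, and lowers the number of shells in the in-plane uniform case from four to three.

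\head{Paper organization.}
Section~\ref{sec:background} fixes notation and collects the tools. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:marching} compares the threshold with linear frequency marching and gives examples. Section~\ref{sec:open} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Harmonic analysis over $\SO(3)$}
Let $H_\ell\cong\R^{2\ell+1}$ be the space of real spherical harmonics of degree $\ell$. Rotations act on it by orthogonal matrices $D^\ell(g)$. Let $(a\otimes b)_k$ denote the Clebsch--Gordan projection $H_i\otimes H_j\to H_k$, taken to be zero unless $|i-j|\le k\le i+j$. For $w\in H_k$ define $\tau^{ij}(w)\colon H_j\to H_i$ by
\[
a^T\tau^{ij}(w)\,b=w^T(a\otimes b)_k .
\]
Every invariant trilinear form on $H_i\times H_j\times H_k$ is a multiple of this one. Thus $\tau^{ji}(w)$ is a nonzero multiple of $\tau^{ij}(w)^T$. Also $\tau^{\ell\ell}(w)^T=(-1)^k\tau^{\ell\ell}(w)$.

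The angular momentum operators $J_1,J_2,J_3$ on $H_\ell\otimes\C$ are $\sqrt{-1}$ times real antisymmetric matrices, and $\sum J_i^2=\ell(\ell+1)$. In the orthonormal weight basis $(e_\mu)_{|\mu|\le\ell}$,
\begin{equation}\label{eq:J}
J_3e_\mu=\mu e_\mu,\qquad (J_1\pm\sqrt{-1}J_2)e_\mu=\sqrt{\ell(\ell+1)-\mu(\mu\pm1)}\;e_{\mu\pm1}.
\end{equation}

We also identify $H_\ell\otimes\C$ with the binary forms of degree $2\ell$, or with the polynomials in $z$ of degree at most $2\ell$. The monomials are then weight vectors. For $w\in H_k$ and $|\ell-j|\le k\le\ell+j$, the map $\tau^{\ell j}(w)$ is a nonzero multiple of the transvectant of order $t=k+j-\ell$ \cite[Chapter 5]{Olver}:
\begin{equation}\label{eq:transvectant}
f\longmapsto\sum_{i=0}^t(-1)^i\binom{2k-t+i}{i}\binom{2j-i}{t-i}\,w^{(t-i)}f^{(i)} .
\end{equation}

\begin{lemma}\label{lem:ode}
Let $1\le\delta\le K\le\ell$, and let $w_k\in H_k$, $\delta\le k\le K$, be not all zero. Then $\sum_k\tau^{\ell,\ell-\delta}(w_k)$ has a kernel of dimension at most $K-\delta$ and an image of codimension at most $K+\delta$.
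\end{lemma}

\begin{proof}
Let $k$ be the largest index with $w_k\ne0$. By \eqref{eq:transvectant}, the sum is a linear differential operator of order $k-\delta$ whose leading coefficient is a nonzero multiple of $w_k$. This bounds the kernel. The dimensions of the source and the target differ by $2\delta$.
\end{proof}

\subsection{Generic rank}
A property is \emph{generic} if it holds on a nonempty Zariski open set. A matrix of real polynomials has the same generic rank over $\R$ and over $\C$, so we may bound this rank from below by evaluating at a complex point. Transposes never include conjugation. The next observation is standard in the theory of matrix spaces \cite{Flanders}.

\begin{lemma}\label{lem:flanders}
Let $\Lambda(\xi)$ be a linear map depending linearly on $\xi$, with maximal rank at $\xi_0$. Then $\Lambda(\xi)\ker\Lambda(\xi_0)\subset\im\Lambda(\xi_0)$ for all $\xi$.
\end{lemma}

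\begin{proof}
Suppose that $\Lambda(\xi_0)v=0$ and $\Lambda(\xi)v\notin\im\Lambda(\xi_0)$. Choose $v_i$ such that the vectors $\Lambda(\xi_0)v_i$ form a basis of the image. For small $t\ne0$, the vectors $\Lambda(\xi_0+t\xi)v_i$ and $t^{-1}\Lambda(\xi_0+t\xi)v=\Lambda(\xi)v$ are independent. This contradicts maximality.
\end{proof}

\subsection{Signal and distribution models}
As in \cite{BEKKS}, a signal is an element $x=(X_0,\dots,X_L)$ of $\bigoplus_{\ell\le L}H_\ell^R$. Here $X_\ell$ is a real $(2\ell+1)\times R$ matrix with columns $x^\ell[s]$. For a probability measure $\rho$ put
\[
A_k=\int D^k(g)\,d\rho(g),\qquad W_k=\im A_k^T\subset H_k,\qquad r_k=\rank A_k .
\]
Then $A_0=1$, and $A_k$ is the matrix denoted $\hat\rho(H_k)^*$ in \cite{BEKKS}. We say that $\rho$ has bandwidth at most $K$ if $A_k=0$ for $k>K$. By the Peter--Weyl theorem, the left translates of $\rho$ span a space of dimension
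\[
N=\sum_{k\ge0}(2k+1)r_k\le\infty,
\]
and so do the right translates.

Let $\Gamma_K$ be the group of rotations that fix $W_0,\dots,W_K$ pointwise. Equivalently, $h\in\Gamma_K$ if $A_kD^k(h)=A_k$ for $k\le K$. The intersection $\Gamma=\bigcap_K\Gamma_K$ consists of those $h$ for which $\rho$ is invariant under $g\mapsto gh$. A decreasing sequence of compact Lie groups stabilizes, so $\Gamma_K=\Gamma$ for large $K$.

\subsection{The first two moments}
The moments are $M_1=\int g\cdot x\,d\rho(g)$ and $M_2=\int(g\cdot x)^{\otimes2}d\rho(g)$. Decomposing into irreducibles as in \cite{BEKKS}, they are equivalent to the data
\begin{equation}\label{eq:moments}
A_\ell X_\ell,\qquad A_k\,(x^i[s]\otimes x^j[t])_k\qquad(\ell,i,j\le L,\ \ k\le2L,\ \ s,t\le R).
\end{equation}
Once $A_k$ is known, the degree-$k$ part of the second moment is equivalent to the matrices
\begin{equation}\label{eq:forms}
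X_i^T\tau^{ij}(w)X_j,\qquad w\in W_k .
\end{equation}
For $k=0$ these are the Gram matrices $X_\ell^TX_\ell$.

Given $\rho$, we say that $x$ is \emph{determined} if every pair $(\rho',x')$ with the same two moments as $(\rho,x)$ has $x'\in\SO(3)\cdot x$. Here $\rho'$ ranges over all probability measures. Rotating $x'$ can be compensated by a right translation of $\rho'$, and we use this freely. We let $R_*(\rho,L)$ be the least $R$ for which a generic signal is determined, and $\infty$ if there is none.

\section{Main results}\label{sec:main}

\subsection{Statements}

\begin{theorem}\label{thm:threshold}
Let $\rho$ be a probability measure on $\SO(3)$.
\begin{enumerate}
\item[(a)] Suppose that $|\Gamma|\le2$. For every $\epsilon>0$ and all sufficiently large $L$, a generic signal is determined whenever $R\ge(4/N+\epsilon)L$.
\item[(b)] If $\rho$ has bandwidth at most $K$, $L>\max(K,2)$ and $R\le4L/N-1$, then a generic signal is not determined.
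\item[(c)] If $|\Gamma|\ge3$ and $L\ge2$, then for every $R$ a generic signal is not determined.
\end{enumerate}
Parts \textup{(b)} and \textup{(c)} hold even if $\rho$ is known. In particular, $R_*(\rho,L)/L\to4/N$ whenever $|\Gamma|\le2$, with the convention $4/\infty=0$.
\end{theorem}

The next theorem is not asymptotic. For a closed subgroup $G\subset\SO(3)$, consider the real linear span of the matrices $\bigoplus_{\ell\le L}D^\ell(h)$, $h\in G$. Let $\cU(G)$ be the group of orthogonal matrices $O=\bigoplus O_\ell$ in this span with $O_0=1$. It acts on signals by $Ox=(O_\ell X_\ell)_\ell$.

\begin{theorem}\label{thm:fiber}
Every $O\in\cU(\Gamma_{2L})$ preserves the two moments of $(\rho,x)$, for every $x$. Conversely, suppose that $\rank X_\ell=2\ell+1$ for all $\ell\le L$. If $(\rho',x')$ has the same two moments as $(\rho,x)$, then $x'=g\cdot Ox$ for some $g\in\SO(3)$ and $O\in\cU(\Gamma_L)$. In particular, such an $x$ is determined if $|\Gamma_L|\le2$.
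\end{theorem}

When $\Gamma_L=\Gamma$, the two halves describe exactly the signals that share the moments of a full-rank signal. Our last theorem concerns distributions with content in every band.

\begin{theorem}\label{thm:three}
Let $L\ge2$ and $R\ge3$. Suppose that $\Gamma_2$ is trivial and that $A_k\ne0$ for $1\le k\le L$. Then the two moments determine a generic signal together with $A_1,\dots,A_L$, up to a global rotation.
\end{theorem}

The condition on $\Gamma_2$ holds whenever $r_1\ge2$. So for $L\ge2$ this contains \cite[Theorem 3.1]{BEKKS}, which assumes $r_k=2k+1$ for all $k\le L$.

\begin{corollary}
Fix $\rho$, $L$, $R$ and a generic $x$, and let $\sigma\to\infty$. Under Theorem~\ref{thm:threshold}\textup{(a)} or Theorem~\ref{thm:three}, moment matching estimates the orbit consistently when $n/\sigma^4\to\infty$. Under Theorem~\ref{thm:threshold}\textup{(b)} or \textup{(c)}, there is a second orbit that cannot be distinguished from the true one with $n=o(\sigma^6)$ samples.
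\end{corollary}

\begin{proof}
The debiased empirical moments have error $O(\sigma^2/\sqrt n)$ in probability. Choose $(\rho',x')$ whose moments are closest to them. The probability measures are weakly compact and $\|x'\|^2=\Tr M_2(\rho',x')$. So, as the error tends to zero, the minimizers stay in a compact set, and every limit point has the true moments. For the second claim, two models with the same first two moments have Kullback--Leibler divergence $O(\sigma^{-6})$ per sample \cite{APS,BBKNPW}.
\end{proof}

\begin{remark}[In-plane uniform distributions]\label{rem:inplane}
For the action in \eqref{eq:model}, in-plane uniformity means invariance under $g\mapsto hg$ for $h\in\SO(2)$. Each $W_k$ is then spanned by the degree-$k$ component $w_k$ of the distribution of viewing directions. Theorem~\ref{thm:three} applies if every $w_k$ with $k\le L$ is nonzero and the vector $w_1$ is not along a principal axis of the quadratic form $w_2$. This improves \cite[Theorem 3.2]{BEKKS}.

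The side of the invariance matters. In \cite{BEKKS} the condition is written $\rho(gh)=\rho(g)$, while the moment equations used in the proof correspond to left invariance in our convention. Under right invariance $\Gamma$ contains $\SO(2)$, and recovery is impossible by Theorem~\ref{thm:threshold}(c).
\end{remark}

\begin{remark}[Optimality of the cutoff]
In the converse part of Theorem~\ref{thm:fiber}, $\Gamma_L$ cannot be replaced by $\Gamma_{L+1}$. If $A_1,\dots,A_L$ vanish, then $(X_0,-X_1,\dots,-X_L)$ has the same moments as $x$, even when $A_{L+1}$ is invertible.
\end{remark}

We prove Theorem~\ref{thm:fiber} first, because it is the base case for Theorem~\ref{thm:threshold}.

\subsection{Proof of Theorem~\ref{thm:fiber}}
Let $O\in\cU(\Gamma_{2L})$ and $w\in W_k$ with $k\le2L$. The map $\tau^{ij}(w)$ commutes with $\Gamma_{2L}$, hence with $O$, so the matrices \eqref{eq:forms} are preserved. Write $O=\sum c_hD(h)$ with $h\in\Gamma_{2L}$. Then $\sum c_h=O_0=1$, so $A_\ell O_\ell=A_\ell$ and the first moment is preserved too.

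For the converse we show that a map preserving some Clebsch--Gordan products preserves many invariants. Arguments of this Tannaka--Krein type are familiar from the bispectrum \cite{Kakarala}. Here only products with a factor in some $W_k$ are available, and no degree may exceed $L$. The next lemma lets us stay below that cutoff.

\begin{lemma}\label{lem:ear}
Let $\nu\ge4$ and $k_1,\dots,k_\nu\le L$. Every invariant multilinear form $F(v_1,\dots,v_\nu)$ on $H_{k_1}\times\dots\times H_{k_\nu}$ is a sum of forms
\[
G\bigl((v_i\otimes v_{i+1})_k,\ v_{i+2},\dots,v_{i-1}\bigr),
\]
where indices are taken modulo $\nu$, $k\le L$, and $G$ is invariant and multilinear.
\end{lemma}

\begin{proof}
We may work over $\C$ and take real parts at the end. The form $F$ is determined by its values on the powers $\zeta_i^{2k_i}$ of linear forms $\zeta_i\in\C^2$. These values give an $\mathrm{SL}_2$-invariant polynomial in $\zeta_1,\dots,\zeta_\nu$. Place $1,\dots,\nu$ on a circle and represent the determinant $[\zeta_i\zeta_j]$ by a chord. By the classical straightening theorem (see \cite{KR}), the invariant polynomials are spanned by the products of determinants whose chords do not cross. So assume that $F$ is such a product.

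Some vertex $i$ is joined only to $i-1$ and $i+1$. Indeed, if there is a chord between non-adjacent vertices, choose one that cuts off as few vertices as possible, and let $i$ be one of those. Of the $2k_i$ chords at $i$, at least $k_i$ lead to the same neighbor $j$. Hence $F$ factors through the equivariant linear map
\[
\zeta_i^{2k_i}\otimes\zeta_j^{2k_j}\longmapsto[\zeta_i\zeta_j]^{k_i}\,\zeta_i^{k_i}\otimes\zeta_j^{2k_j-k_i}.
\]
The target contains no $H_k$ with $k>k_j$. So $F$ vanishes on the components of $H_{k_i}\otimes H_{k_j}$ of degree greater than $L$.
\end{proof}

Suppose now that $(\rho',x')$ has the moments of $(\rho,x)$. The Gram matrices agree, so $X'_\ell=O_\ell X_\ell$ with $O_\ell$ orthogonal. The columns of $X_\ell$ span $H_\ell$, so \eqref{eq:moments} gives $O_0=1$ and
\[
A'_k=A_kO_k^T,\qquad A'_k(Oa\otimes Ob)_k=A_k(a\otimes b)_k
\]
for all $a\in H_i$, $b\in H_j$ and $i,j,k\le L$. Call a vector $w\in H_k$, $k\le L$, \emph{good} if
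\[
(Ow)^T(Oa\otimes Ob)_k=w^T(a\otimes b)_k\qquad\text{for all }a\in H_i,\ b\in H_j,\ i,j\le L .
\]
Then all vectors in $W_0,\dots,W_L$ are good. By uniqueness of invariant trilinear forms, a good $w$ satisfies
\begin{equation}\label{eq:mult}
(Ow\otimes Oa)_j=O(w\otimes a)_j\qquad(a\in H_i,\ i,j\le L).
\end{equation}

\begin{lemma}\label{lem:fw}
Let $F$ be an invariant multilinear form whose arguments have degrees at most $L$. If at most two of $v_1,\dots,v_\nu$ fail to be good, then $F(Ov_1,\dots,Ov_\nu)=F(v_1,\dots,v_\nu)$.
\end{lemma}

\begin{proof}
For $\nu\le2$ this follows from orthogonality and $O_0=1$. For $\nu=3$ it is the definition. For $\nu\ge4$, order the arguments so that every cyclically adjacent pair contains a good vector, and apply Lemma~\ref{lem:ear}. By \eqref{eq:mult}, each product $(v_i\otimes v_{i+1})_k$ that occurs commutes with $O$.

If $\nu=4$, one of the two remaining arguments of $G$ is good, and the case $\nu=3$ applies. The case $\nu=4$ and \eqref{eq:mult} show that $(w\otimes w')_k$ is good whenever $w,w'$ are good and $k\le L$. So for $\nu\ge5$ at most two arguments of $G$ fail to be good, and induction applies.
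\end{proof}

Let $\mathbf w$ be a list of bases of $W_0,\dots,W_L$. Its stabilizer is $\Gamma_L$. By Lemma~\ref{lem:fw} and polarization, all invariant polynomials agree at $\mathbf w$ and $O\mathbf w$. Invariants separate the orbits of a compact group, so $O\mathbf w=g\cdot\mathbf w$ for some $g$. Replace $O$ by $D(g)^{-1}O$. Then $O\mathbf w=\mathbf w$, and Lemma~\ref{lem:fw} still holds.

Let $B$ be a $\Gamma_L$-invariant bilinear form on $H_i\times H_j$. We claim that $B$ is the value at $\mathbf w$ of an equivariant polynomial map into the bilinear forms. The map $g\cdot\mathbf w\mapsto g\cdot B$ is well defined, continuous and equivariant on the orbit of $\mathbf w$. Approximate it uniformly by polynomial maps and average over $\SO(3)$. This puts $B$ in the closure of the space of such values, which is finite dimensional and so closed.

By polarization and Lemma~\ref{lem:fw}, it follows that $B(Oa,Ob)=B(a,b)$. Thus $O$ commutes with every $\Gamma_L$-equivariant endomorphism of $\bigoplus_{\ell\le L}H_\ell$. By the double centralizer theorem, $O\in\cU(\Gamma_L)$.

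Finally, let $\Gamma_L=\{1,h\}$, where possibly $h=1$. Then $O$ acts by a sign on each eigenspace of $D(h)$. The sign on the fixed space is $O_0=1$, so $O$ is $I$ or $D(h)$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof}
For a cutoff $K$ put
\[
P=\sum_{k\le K}kr_k,\qquad Q=\sum_{k\le K}r_k,\qquad N_K=2P+Q .
\]
Let $w_1,\dots,w_Q$ be an orthonormal basis of $W=\bigoplus_{k\le K}W_k$, with $w_a\in W_{k_a}$.

Fix a band $\ell>K$, and write $d=2\ell+1$ and $\tau_a=\tau^{\ell\ell}(w_a)$. By a \emph{lower shell} we mean a tuple $\xi=(x^j)_{\ell-K\le j<\ell}$ with $x^j\in H_j$. It defines $P$ vectors $u_1(\xi),\dots,u_P(\xi)$ in $H_\ell$, namely the vectors $\tau^{\ell j}(w_a)x^j$ with $\ell-k_a\le j<\ell$. Let $S(\xi_1,\dots,\xi_t)$ be the span of all $u_b(\xi_s)$. The signal provides lower shells $\xi_1,\dots,\xi_R$. The data \eqref{eq:forms} with $k\le K$ and $\max(i,j)=\ell$ are
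\begin{equation}\label{eq:band}
u_b(\xi_s)^TX_\ell\quad(b\le P,\ s\le R),\qquad\qquad X_\ell^T\tau_aX_\ell\quad(a\le Q).
\end{equation}

\subsubsection{The negative statements}
For (b) we have $N=N_K$ and $A_L=0$. So the moments depend on $X_L$ only through \eqref{eq:band} with $\ell=L$. Each $\tau_a$ is symmetric or antisymmetric, so the number of scalar equations is at most
\[
PR^2+QR(R+1)/2=R(NR+Q)/2\le2LR<(2L+1)R .
\]
By the constant rank theorem, a generic $x$ lies on a curve of signals with the same moments and the same $X_0,\dots,X_{L-1}$. A generic $X_2$ has finite stabilizer, so only finitely many points of this curve are rotations of $x$.

For (c) we adapt the sign change used for cyclic shifts in \cite{ABLPSS}. After conjugation, $\Gamma$ contains either a cyclic group of order at least three about the third axis, or the group of the four diagonal rotations. Let $\Pi$ be the average over this subgroup. Then $O=2\Pi-I$ lies in $\cU(\Gamma_{2L})$, so it preserves the moments.

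View $x^1[1]$ as a vector $v\in\R^3$ and $x^2[1]$ as a traceless quadratic form $M$. In the cyclic case take $v=(1,0,0)$ and $M(p)=p_1^2-p_2^2$. In the other case take $v=(1,1,0)$ and $M(p)=p_1p_2$. In both cases $\Pi v=0$ and $\Pi M=0$, so $O$ changes the sign of the nonzero invariant $M(v)$. Hence this invariant separates $x$ from $Ox$ for generic $x$.

\subsubsection{Reduction to one band}
We turn to (a). Fix $K$ with $\Gamma_K=\Gamma$. From now on $\ell\to\infty$, and implied constants depend on $W$.

\begin{proposition}\label{prop:step}
For large $\ell$ there is an integer $R_\ell=(4/N_K+o(1))\ell$ with the following property. If $R\ge R_\ell$ and $x$ is generic, then the lower shells and the data \eqref{eq:band} determine $X_\ell$ uniquely.
\end{proposition}

Suppose that this holds for $\ell>\ell_0$, where $\ell_0\ge K$. Let $R\ge2\ell_0+1$, and let $R\ge R_\ell$ for $\ell_0<\ell\le L$. Let $x$ be generic, and let $(\rho',x')$ have the same moments.

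\head{Base case.}
Theorem~\ref{thm:fiber} applies to $(X_0,\dots,X_{\ell_0})$. After a rotation, $X'_\ell=X_\ell$ for $\ell\le\ell_0$. The first moment then gives $A'_k=A_k$ for $k\le K$.

\head{Induction step.}
Suppose that $x'$ and $x$ agree below band $\ell$. Then $X'_\ell$ and $X_\ell$ give the same data \eqref{eq:band}, so they are equal by Proposition~\ref{prop:step}.

\medskip
Thus any $R\ge(4/N_K+o(1))L$ suffices. Since $N_K\to N$ as $K\to\infty$, part (a) follows. It remains to prove the proposition.

\subsubsection{Three preparatory lemmas}
The first lemma says that, as the lower shell varies, the linear equations detect every direction.

\begin{lemma}\label{lem:span}
For large $\ell$, the vectors $u_b(\xi)$, taken over all $b$ and $\xi$, span $H_\ell$.
\end{lemma}

\begin{proof}
Let $y$ be a real unit vector orthogonal to all of them. Take $w=w_a$ and $k=k_a$. Then $y\otimes w$ has components only in degrees $\ell\le j\le\ell+k$. On the component of degree $j$, the operator $\Omega=\sum_iJ_i\otimes J_i$ acts by
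\[
\tfrac12\bigl(j(j+1)-\ell(\ell+1)-k(k+1)\bigr)\in[-\alpha,\beta],\qquad\alpha=k(k+1)/2,\quad\beta=k\ell .
\]
Since $y$ is real, $y^TJ_iy=0$, and so $\Omega$ has expectation zero at $y\otimes w$. The expectation of $(\Omega+\alpha)(\beta-\Omega)$ is nonnegative. Therefore
\[
\Tr(G_yG_w)=\|\Omega(y\otimes w)\|^2\le\alpha\beta=O(\ell),
\]
where $G_v$ is the real Gram matrix of $J_1v,J_2v,J_3v$. The matrix $\sum_aG_{w_a}$ is positive definite, because no nonzero infinitesimal rotation annihilates $W$. It does not depend on $\ell$. Summing over $a$ gives $\ell(\ell+1)=\Tr G_y=O(\ell)$, which fails for large $\ell$.
\end{proof}

The second lemma says that the linear equations stay independent until they nearly fill the available space. The argument comes from the theory of locally linearly dependent operators \cite{BS}. Put $\mathcal B_j=\operatorname{span}\{\tau^{\ell j}(w_a):k_a\ge\ell-j\}$ for $\ell-K\le j<\ell$. By Lemma~\ref{lem:ode}, $\sum_j\dim\mathcal B_j=P$.

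\begin{lemma}\label{lem:growth}
Let $E_j$ be subspaces of $H_j$, or of $H_j\otimes\C$. Suppose that every nonzero element of $\mathcal B_j$, with scalars from the same field, has rank at least $e$ on $E_j$. Then for every $t$ there are lower shells with components in the $E_j$ such that $\dim S(\xi_1,\dots,\xi_t)\ge\min(Pt,e)$.
\end{lemma}

\begin{proof}
Choose the components one at a time, and let $S$ be the span obtained so far. Choose $f\in E_j$ to maximize the rank of the map $B\mapsto Bf\bmod S$ on $\mathcal B_j$. If this map is injective, the span grows by $\dim\mathcal B_j$. Otherwise let $B\ne0$ be in its kernel. Lemma~\ref{lem:flanders} gives $BE_j\subset S+\mathcal B_jf$, so the new span has dimension at least $e$.
\end{proof}

The third lemma concerns a system of fixed size, to which we will reduce the quadratic equations. Define $v_1,\dots,v_Q\in\R^2$ as follows. The first $\lfloor Q/2\rfloor$ equal $(1,0)^T$, the next $\lfloor Q/2\rfloor$ equal $(0,1)^T$, and $v_Q=(1,1)^T$ if $Q$ is odd. Regard $W$ as a space of functions on $S^2$. For $p,p'\in(S^2)^Q$ let $C(p,p')$ be the $4Q\times4Q$ matrix of the map
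\[
(y_{i\beta},\,y'_{i\alpha})\longmapsto\Bigl(\sum_iv_{i\alpha}w_a(p_i)\,y_{i\beta}+\sum_iv_{i\beta}w_a(p'_i)\,y'_{i\alpha}\Bigr)_{a,\alpha,\beta},
\]
where $i,a\le Q$ and $\alpha,\beta\in\{1,2\}$.

\begin{lemma}\label{lem:det}
The function $\det C(p,p')$ is not identically zero.
\end{lemma}

\begin{proof}
A left null vector is a $2\times2$ matrix $\Phi=(\phi_{\alpha\beta})$ of functions in $W$ such that
\[
v_i^T\Phi(p_i)=0,\qquad\Phi(p'_i)v_i=0\qquad\text{for all }i .
\]
We choose points that force $\Phi=0$. If $Q$ is even, take $Q$ points on which no nonzero element of $W$ vanishes identically. Split them into halves $\mathcal P,\mathcal P'$, and set $p=(\mathcal P,\mathcal P)$ and $p'=(\mathcal P',\mathcal P')$. Each $\phi_{\alpha\beta}$ vanishes on both halves, so it is zero.

Let $Q$ be odd. Then $Q\ge3$, since $W\ne W_0$. We first show that at some point $p_0$ the gradients of the functions in $W$ span the tangent plane. Suppose not, and let $\phi,\psi$ be two nonconstant basis functions, with Laplace eigenvalues $-\lambda,-\lambda'$. On a small open set where $\nabla\phi\ne0$, every element of $W$ is a function of $\phi$. In particular $\psi=F(\phi)$. Here $F''\not\equiv0$, because $1,\phi,\psi$ are analytic and linearly independent. The identity
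\[
-\lambda'F(\phi)=F''(\phi)|\nabla\phi|^2-\lambda\phi F'(\phi)
\]
shows that $|\nabla\phi|$ is a function of $\phi$ on a smaller open set. So there is a function $\theta$ of $\phi$ with $|\nabla\theta|=1$ whose Laplacian is constant on its level curves. This Laplacian is the geodesic curvature of those curves. Hence a level curve is an arc of a circle, and up to a constant $\theta$ is the signed distance from it. The infinitesimal rotation about the axis of this circle annihilates $W$ on an open set, and so everywhere. This contradicts the finiteness of $\Gamma_K$.

Since $1\in W$, the map $W\to\R^3$ taking the value and gradient at $p_0$ is onto. Choose $Q-3$ points on which no nonzero element of its kernel vanishes identically, and split them into halves $\mathcal P,\mathcal P'$. The functions in $W$ that vanish on these points form a complement to that kernel. So they have a basis $\gamma,\gamma s,\gamma t$, where $\gamma\ne0$ near $p_0$ and $(s,t)$ are local coordinates centered at $p_0$. Rescale the coordinates so that the chart contains the points
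\[
a_1=(0,0),\quad a_2=(1,1),\quad b_1=(1,0),\quad b_2=(0,1),\quad c=(2,2),\quad c'=(2,3).
\]
Set $p=(\mathcal P,a_1,\mathcal P,a_2,c)$ and $p'=(\mathcal P',b_1,\mathcal P',b_2,c')$. Then $\phi_{\alpha\beta}/\gamma$ is affine and vanishes at $a_\alpha$ and $b_\beta$, so
\[
\Phi=\gamma\begin{pmatrix}\lambda_{11}t&\lambda_{12}s\\ \lambda_{21}(s-1)&\lambda_{22}(t-1)\end{pmatrix}.
\]
The conditions at $c$ give $\lambda_{21}=-2\lambda_{11}$ and $\lambda_{22}=-2\lambda_{12}$. Those at $c'$ give $3\lambda_{11}+2\lambda_{12}=0$ and $\lambda_{21}+2\lambda_{22}=0$. Hence $\Phi=0$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:step}}
Put $m=\lceil d/N_K\rceil$, and let $X$ denote the first $2m$ columns of $X_\ell$. For a subspace $S$, the kernel of the linearized equations for $X$ is
\[
\cK(X,S)=\{Y\text{ of size }d\times2m:\ u^TY=0\text{ for }u\in S,\quad X^T\tau_aY+Y^T\tau_aX=0\text{ for }a\le Q\}.
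\]
We show that $2m$ lower shells make this kernel small, that $o(d)$ more make it zero, and that one more gives global uniqueness.

\head{Step 1: For generic $X,\xi_1,\dots,\xi_{2m}$ we have $\dim\cK(X,S(\xi_1,\dots,\xi_{2m}))=o(d^2)$.}
It suffices to prove the bound at a convenient complex point. We assign one range of weights to the linear equations and another to the quadratic ones. Let $E\subset H_\ell\otimes\C$ be spanned by the $Qm$ lowest weight vectors, and $E'$ by the others. Then $\dim E'=d-Qm\le2Pm$, and $\dim E'\to\infty$.

\smallskip
\emph{The linear equations.} Let $E_j\subset H_j\otimes\C$ be spanned by the weights from $-\ell+Qm+K$ to $\ell-K$. Its dimension is $\dim E'-2K$. The operators in $\mathcal B_j$ change weights by at most $K$, so they map $E_j$ into $E'$. Lemma~\ref{lem:ode}, whose proof also applies over $\C$, and Lemma~\ref{lem:growth} give $2m$ lower shells whose span $S$ has codimension at most $3K$ in $E'$. Hence
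\[
\dim\cK(X,S)\le\dim\cK(X,E')+6Km .
\]

\emph{Approximate diagonalization.} Extend $w_a$ to a homogeneous harmonic polynomial. Let $B_a$ be the result of substituting $(J_1,J_2,J_3)/\ell$ into it, with each monomial averaged over the orderings of its factors. This substitution is equivariant, so $B_a$ is a scalar multiple of $\tau_a$. Also $B_a^T=(-1)^{k_a}B_a$.

We use the standard approximation of slowly varying band matrices by circulant blocks; compare \cite{KMS}. Divide the weights of $E$ into intervals of length $b=\lfloor\sqrt\ell\rfloor$, with fewer than $b$ left over. For an interval $I$ starting at $\mu_I$, and for each of the $b$ angles $\theta\in(2\pi/b)\mathbb Z/2\pi\mathbb Z$, put $z=\mu_I/\ell$ and
\[
f=b^{-1/2}\sum_{\mu\in I}e^{-\sqrt{-1}\,\mu\theta}e_\mu,\qquad p=\bigl(\sqrt{1-z^2}\cos\theta,\ \sqrt{1-z^2}\sin\theta,\ z\bigr).
\]
On $I$, the square roots in \eqref{eq:J} equal $\ell\bigl(\sqrt{1-z^2}+O(\ell^{-1/4})\bigr)$. The endpoints of $I$ contribute an error $O(b^{-1/2})$. So $f$ is an approximate joint eigenvector of $(J_1,J_2,J_3)/\ell$, with eigenvalue $p$ and error $O(\ell^{-1/4})$. Since $\|J_i/\ell\|\le1$, it follows that $\|B_af-w_a(p)f\|=O(\ell^{-1/4})$.

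Complete these vectors with the leftover weight vectors, and attach arbitrary points to those. We obtain an orthonormal basis $f_1,\dots,f_{Qm}$ of $E$ and points $p_1,\dots,p_{Qm}\in S^2$ with
\begin{equation}\label{eq:approx}
\sum_i\|B_af_i-w_a(p_i)f_i\|^2=O(\ell^{1/2}).
\end{equation}
The empirical measure of the points converges weakly to the normalized area measure $\omega$ on the cap $z\le-1+2Q/N_K$.

\smallskip
\emph{The quadratic equations.} Group the indices into $m$ ordered $Q$-tuples, in a way specified below. Relabel the vectors and points as $f_{s,i}$ and $p_{s,i}$, with $s\le m$ and $i\le Q$, and write $\mathbf p_s=(p_{s,i})_i$. Let $X$ and $Z_a$ be the matrices whose columns, indexed by $(s,\alpha)$ with $\alpha\in\{1,2\}$, are respectively
\[
\sum_iv_{i\alpha}f_{s,i}\qquad\text{and}\qquad\sum_iv_{i\alpha}w_a(p_{s,i})f_{s,i}.
\]
By \eqref{eq:approx}, $\|B_aX-Z_a\|_F^2=O(\ell^{1/2})$.

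Let $\cY$ be the space of matrices $Y$ with $u^TY=0$ for all $u\in E'$, with the Frobenius norm. If $y_{t,\beta}$ are the columns of $Y$, then the $2Qm^2$ numbers $f_{s,i}^Ty_{t,\beta}$ are orthonormal coordinates on $\cY$. Define two linear maps on $\cY$:
\[
\cJ(Y)=\bigl((-1)^{k_a}(B_aX)^TY+Y^TB_aX\bigr)_a,\qquad\cJ_0(Y)=\bigl((-1)^{k_a}Z_a^TY+Y^TZ_a\bigr)_a .
\]
Then $\cK(X,E')\subset\ker\cJ$. In the Hilbert--Schmidt norm,
\begin{equation}\label{eq:HS}
\|\cJ-\cJ_0\|_{HS}^2\le8m\sum_a\|B_aX-Z_a\|_F^2=O(\ell^{3/2}).
\end{equation}
Since $(-1)^{k_a}w_a(p)=w_a(-p)$, the entry of $\cJ_0(Y)$ with index $(a;(s,\alpha),(t,\beta))$ is
\[
\sum_iv_{i\alpha}w_a(-p_{s,i})\,f_{s,i}^Ty_{t,\beta}+\sum_iv_{i\beta}w_a(p_{t,i})\,f_{t,i}^Ty_{s,\alpha}.
\]
So for each pair $s<t$, the $4Q$ entries with these $s,t$ are obtained by applying $C(-\mathbf p_s,\mathbf p_t)$ to $4Q$ coordinates of $Y$. Distinct pairs use disjoint entries and disjoint coordinates. Only the $2Qm$ coordinates with $s=t$ are unused.

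Fix $\eta>0$. Call a pair \emph{bad} if the least singular value of its matrix is at most $\eta$. Let $\cY_\eta\subset\cY$ be the subspace supported on the coordinates of the other pairs. Then $\|\cJ_0Y\|\ge\eta\|Y\|$ on $\cY_\eta$. Evaluating \eqref{eq:HS} on an orthonormal basis of $\cY_\eta\cap\ker\cJ$ shows that this intersection has dimension $O(\eta^{-2}\ell^{3/2})$. Therefore
\[
\dim\ker\cJ\le2Qm+4Q\cdot\#\{\text{bad pairs}\}+O(\eta^{-2}\ell^{3/2}).
\]

Now choose the grouping uniformly at random. For $s\ne t$, the law of $(\mathbf p_s,\mathbf p_t)$ does not depend on $s,t$, and it converges weakly to $\omega^{\otimes2Q}$. Let $\psi(\eta)$ be the $\omega^{\otimes2Q}$-measure of the closed set of bad configurations. Then some grouping has at most $(\psi(\eta)+o(1))m^2$ bad pairs. So the generic dimension of the kernel is at most $(4Q\psi(\eta)+o(1))m^2$, for every $\eta>0$. By Lemma~\ref{lem:det}, the analytic function $\det C$ vanishes only on a null set of $(S^2)^{2Q}$. Hence $\psi(\eta)\to0$ as $\eta\to0$, and Step 1 follows.

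\head{Step 2: With $o(d)$ more lower shells the kernel is zero.}
Fix generic real data as in Step 1, with span $S_0$ and kernel $\cK_0$ of dimension $\Delta=o(d^2)$. We may assume that $\Delta>0$. Adding a lower shell $\xi$ replaces the current kernel $\cK$ by the kernel of
\[
\Lambda(\xi)\colon\cK\to(\R^{2m})^P,\qquad Y\mapsto\bigl(Y^Tu_b(\xi)\bigr)_b .
\]
Add shells one at a time, each maximizing the rank of $\Lambda$. Within $\lceil\sqrt\Delta\,\rceil$ steps we reach a step where this rank is at most $\sqrt\Delta$. Let $\cK'$ be the kernel after that step. Let $U\subset\R^{2m}$ be the sum of the $P$ coordinate projections of $\im\Lambda$ at that step, so that $\dim U\le P\sqrt\Delta$.

Let $Y\in\cK'$. By Lemma~\ref{lem:flanders}, $Y^Tu_b(\xi)\in U$ for all $b$ and $\xi$. By Lemma~\ref{lem:span}, $\im Y^T\subset U$. The identity $X^T\tau_aY=-Y^T\tau_aX$ then shows that every column of $Y$ lies in
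\[
F=\{y\in S_0^\perp:\ X^T\tau_ay\in U\text{ for all }a\}.
\]
Let $F_0$ be the same space with $U$ replaced by $0$. Every matrix with columns in $F_0$ belongs to $\cK_0$, so $\dim F_0\le\Delta/(2m)$. Consequently
\[
\dim F\le Q\dim U+\dim F_0\le QP\sqrt\Delta+\Delta/(2m)=o(d).
\]
As long as $F\cap S^\perp\ne0$, Lemma~\ref{lem:span} gives a lower shell that decreases its dimension. After at most $\dim F$ further shells, the kernel is zero.

We have found $T=2m+o(d)$ such that $\cK(X,S(\xi_1,\dots,\xi_T))=0$ at one point. Hence this holds generically.

\head{Step 3: One more shell gives uniqueness.}
Consider the complex polynomial map
\[
(\xi_1,\dots,\xi_T,X)\longmapsto\bigl(\xi_1,\dots,\xi_T,\ (u_b(\xi_s)^TX)_{b,s},\ (X^T\tau_aX)_a\bigr).
\]
By Step 2 its differential is generically injective, so the fiber through a generic point is finite. Let $X'\ne X$ belong to that fiber. By Lemma~\ref{lem:span}, the shells $\xi_{T+1}$ with $u_b(\xi_{T+1})^T(X'-X)=0$ for all $b$ form a proper subspace. So the constructible set of those $(\xi_1,\dots,\xi_{T+1},X)$ that admit a second solution contains no nonempty open set. It therefore lies in a proper subvariety, which generic real data avoid.

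This determines the first $2m$ columns of $X_\ell$. For any other column $y$, the data \eqref{eq:band} include $u_b(\xi_s)^Ty$ and $X^T\tau_ay$. The difference of two solutions, padded with zero columns, lies in $\cK(X,S(\xi_1,\dots,\xi_T))=0$. So we may take $R_\ell=T+1=(4/N_K+o(1))\ell$. This proves Proposition~\ref{prop:step} and Theorem~\ref{thm:threshold}. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
We recover $A_\ell$ and $X_\ell$ alternately, as in \cite{BEKKS}, whose base case we also follow.

\head{Base case.}
The first moment gives $X_0$. A generic $X_1$ has rank three, so a competing pair has $X_1'=O_1X_1$ and $A_1'=A_1O_1^T$ with $O_1$ orthogonal. The product $(a\otimes b)_1$ on $H_1$ is a multiple of the cross product. Hence \eqref{eq:moments} gives $\det(O_1)A_1=A_1$. Since $A_1\ne0$, the matrix $O_1$ is a rotation, and we may assume that it is the identity.

\head{Induction step.}
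Let $\ell\ge2$, and suppose that everything below degree $\ell$ is known. The products $(x^i[s]\otimes x^{\ell-i}[t])_\ell$ with $0<i<\ell$ generically span $H_\ell$. Indeed, they are products of polynomials, and the choice $(x^i[1],x^i[2],x^i[3])=(1,z^i,z^{2i})$ yields $1,z^i,z^\ell,z^{\ell+i},z^{2\ell}$. So \eqref{eq:moments} determines $A_\ell$.

By \eqref{eq:forms}, it remains to choose three vectors $x^j[s]$ in each band $j<\ell$ so that the vectors $\tau^{\ell j}(w)x^j[s]$, with $w\in W_k$ and $k\le\ell$, span $H_\ell$. For $0\ne w\in W_\delta$, the image of $\tau^{\ell,\ell-\delta}(w)$ has codimension $2\delta$. So a vector from band $\ell-\delta$ can enlarge any span of codimension greater than $2\delta$. Use one vector for $\delta=\ell$, and two for each of $\delta=\ell-1,\dots,2$. We obtain a span $S$ of codimension at most four, without having used the band $j=\ell-1$.

We claim that there are independent $w,w'$, each in $W_1$ or $W_2$, such that the images of $B=\tau^{\ell j}(w)$ and $B'=\tau^{\ell j}(w')$ span $H_\ell$. If $r_1\ge2$, take independent $w,w'\in W_1$. The roots of these binary quadratics are two different antipodal pairs, so they are coprime. The sum of the images then has dimension $2(2\ell-1)-(2\ell-3)=2\ell+1$.

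If $r_1=1$, choose coordinates so that $w\in W_1$ is a multiple of $z$. Then $\im B$ is spanned by $z,\dots,z^{2\ell-1}$. The half-turn about $w$ is not in $\Gamma_2$. So some $w'\in W_2$ is a polynomial $q=\sum_{i\le4}q_iz^i$ with a nonzero component of odd weight. Since $w'$ is real, $q_1q_3\ne0$. Up to scale, $B'f=2jq'f-4qf'$. Modulo $\im B$ we get $B'1\equiv2jq_1$ and $B'z^{2j}\equiv-2jq_3z^{2\ell}$. This proves the claim.

By the claim, each of the three vectors in band $\ell-1$ can enlarge a proper span. This finishes the proof unless $S$ has codimension exactly four. In that case let $\bar B,\bar B'$ be the induced maps to $H_\ell/S$. They are linearly independent, because every nonzero combination of $B,B'$ has an image of codimension at most three by Lemma~\ref{lem:ode}. Their images span $H_\ell/S$, so one of them, say $\bar B$, has rank at least two. If $\bar B'f=\lambda(f)\bar Bf$ whenever $\bar Bf\ne0$, then comparing $f_1$, $f_2$ and $f_1+f_2$ with independent images would make $\lambda$ constant, a contradiction. So some $f$ enlarges $S$ by two dimensions, and the other two vectors complete the span. \qed

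\section{Frequency marching and examples}\label{sec:marching}

The algorithm of \cite{BEKKS} computes each column of $X_\ell$ from the linear part of \eqref{eq:band}. For a band-limited distribution we can locate, up to an additive constant, the number of shells at which this becomes possible.

\begin{proposition}
Let $\rho$ have bandwidth at most $K$ and $|\Gamma|\le2$, and let $\ell$ be large. The linear system for $x^\ell[s]$ is underdetermined if $R<(2\ell+1)/P$. For generic $x$ it has a unique solution if $R\ge\lceil(2\ell+1)/P\rceil+2K$.
\end{proposition}

\begin{proof}
The system has $PR$ equations. By Lemmas~\ref{lem:ode} and~\ref{lem:growth}, $\lceil d/P\rceil$ lower shells give rank at least $d-2K$. By Lemma~\ref{lem:span}, $2K$ more give rank $d$.
\end{proof}

So linear frequency marching needs $2L/P+O(1)$ shells. Asymptotically this exceeds $R_*$ by the factor $1+Q/(2P)$. Table~\ref{tab:examples} lists some cases. All of them occur, since any finite list of sufficiently small matrices $A_1,\dots,A_K$ defines a positive density.

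\begin{table}[ht]
\caption{Limits of (number of shells)$/L$, for distributions that are generic in the stated class. ``Even'' means that $A_k=0$ for odd $k$.}\label{tab:examples}
\begin{tabular}{lcccc}
\toprule
Distribution & $|\Gamma|$ & $N$ & Threshold & Linear marching\\
\midrule
Bandwidth 1, $r_1=2$ & 1 & 7 & $4/7$ & $1$\\
Bandwidth 1 & 1 & 10 & $2/5$ & $2/3$\\
Bandwidth 2 & 1 & 35 & $4/35$ & $2/13$\\
In-plane uniform, bandwidth 1 & $\infty$ & 4 & impossible & impossible\\
In-plane uniform, bandwidth $K\ge2$ & 1 & $(K+1)^2$ & $4/(K+1)^2$ & $4/(K^2+K)$\\
In-plane uniform, even, bandwidth 2 & 4 & 6 & impossible & impossible\\
In-plane uniform, even, bandwidth 4 & 1 & 15 & $4/15$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

Even in-plane uniform distributions arise when antipodal viewing directions are equally likely, as in \cite{SSWZ}. They have $A_1=0$, so neither theorem of \cite{BEKKS} applies to them. At bandwidth two, $\Gamma$ is the Klein four-group and $\cU(\Gamma)$ has eight elements. By Theorem~\ref{thm:fiber}, a full-rank signal with $L\ge2$ then shares its moments with exactly one other orbit. Adding one generic harmonic of degree four removes this ambiguity for every $L\ge4$.

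\section{Efficient recovery at the threshold?}\label{sec:open}

Theorem~\ref{thm:threshold} concerns identifiability. For a band-limited distribution and $R$ between $4L/N$ and $2L/P$, our proof solves quadratic equations, and we do not know a polynomial-time algorithm for them. We also do not bound how errors grow with $L$.

The $o(L)$ term is not uniform in $\rho$. For band-limited $\rho$ with $|\Gamma|\le2$, the equation count suggests that $R_*(\rho,L)=4L/N+O(1)$; we have proved only the lower bound in this form. Finally, tomographic projection mixes the blocks \eqref{eq:forms}, so our results do not apply directly to cryo-EM.

\end{document}
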